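\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Flow Approximation by Narrow Neural ODEs at Nearly the Cost of Deep Fixed-Point ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how many switches a narrow neural ODE (NODE) $\dot x=A(t)\Sigma(W(t)x+b(t))$, with ReLU activation and in dimension $d\ge2$, needs for its time-one map to be uniformly close to a given map. We bound this number by the size of deep networks. Suppose that an orientation-preserving $C^1$ diffeomorphism is approximated within $\delta$ on a cube by a feedforward ReLU network, of any architecture, with $N$ neurons and $p$-bit fixed-point arithmetic, where $2^p\ge N/\delta$. Then it is approximated within $O(\delta)$ by a narrow NODE with $O((N+p^2)p^3)$ switches, where the constants depend on the diffeomorphism and the cube. The NODE uses one neuron at a time, no additional state variables, and weights of polynomial size. Conversely, a one-neuron NODE with $k$ switches is a ReLU network with $k+1$ neurons and real weights. For flows of Lipschitz vector fields we prove a version in terms of the short-time transition maps, with constants polynomial in $d$. It follows that the flow map of any fixed wide ReLU NODE can be approximated within $\eps$ on a cube with the number of switches and the weights both polylogarithmic in $1/\eps$. In contrast, schemes that only alternate between the blocks of the wide network can require order $\eps^{-1/2}$ switches.
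\end{abstract}

\section{Introduction}

We consider the time-one map $\Psi:x(0)\mapsto x(1)$ of the narrow neural ODE
\begin{equation}\label{eq:node}
\dot x=A(t)\Sigma(W(t)x+b(t)),\qquad x\in\Rd .
\end{equation}
The weights $A(t),W(t)\in\R^{d\times d}$ and $b(t)\in\Rd$ are piecewise constant, and $\Sigma$ applies an activation function $\sigma$ to each coordinate. The number of switches of the weights plays the role of depth. We ask how large it must be for $\Psi$ to be uniformly close to the flow map of a system
\begin{equation}\label{eq:dyn}
\dot x=V(x,t),\qquad 0\le t\le T,
\end{equation}
and in particular to that of a wide NODE
\begin{equation}\label{eq:wide}
\dot x=\sum_{i=1}^m A_i\Sigma(W_ix+b_i).
\end{equation}

Universal approximation by \eqref{eq:node} was proved in the $L^2$ norm in \cite{RZ}, and in the uniform norm, after enlarging the state space, in \cite{TG}. Switches are counted for interpolation and for the transport of measures in \cite{RZ,AHZ}. The construction of \cite{GR} approximates any $C^1$ diffeomorphism in $L^p$ with one neuron at a time, and its switch count for a general target is at best of order $\eps^{-d}$. In \cite{CLLS} the cost of a target is measured by the flow time instead. Our starting point is the note of Elamvazhuthi \cite{E}. It shows that cycling through the $m$ blocks of a fixed system \eqref{eq:wide} gives uniform error $\eps$ with $O(1/\eps)$ switches. In this way rates for shallow networks are passed on to narrow NODEs, with the loss of a factor $1/\eps$.

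For smooth activations this loss can be reduced by splitting methods of higher order \cite{Suz,MDK}. For the ReLU, no choice of splitting coefficients improves on $\eps^{-1/2}$ in general (Proposition \ref{prop:lower}). Splitting also says nothing about targets that are cheap only for deep networks. Since \eqref{eq:node} is a model of a deep network, one would like to know whether it is as efficient as one. The difficulty is that its layers are invertible and that it has no spare coordinate for intermediate results.

We show that these restrictions cost little. Throughout, $d\ge2$, $\sigma$ is the ReLU, and only one neuron of \eqref{eq:node} is used at a time. Let $f$ be an orientation-preserving $C^1$ diffeomorphism. Suppose that some $p$-bit ReLU network with $N$ neurons, not necessarily invertible, approximates $f$ within $\delta$ on a cube, and that $2^p\ge N/\delta$. Theorem \ref{thm:diffeo} gives a narrow NODE with error $O(\delta)$ and
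\[
O\big((N+p^2)p^3\big)\ \text{ switches},
\]
with constants depending on $f$ and the cube. The count is linear in the number of neurons, even though the network may have of order $N^2$ weights. So every rate for $f$ that deep networks attain with polylogarithmic word length is attained by \eqref{eq:node}, up to logarithms. In the other direction, no one-neuron NODE does better than the best network with real weights (Proposition \ref{prop:converse}).

Theorem \ref{thm:flow} treats flows of Lipschitz fields. It starts from networks for the short-time transition maps, and its constants are polynomial in $d$. Theorem \ref{thm:wide} returns to the question of \cite{E}. For a fixed wide ReLU system \eqref{eq:wide}, it replaces $O(1/\eps)$ by $O(\log^c(1/\eps))$ switches, where $c$ is an absolute constant. Some such systems need order $\log(1/\eps)$ switches when one neuron is used.

In all three theorems the weights are polynomially bounded in the same parameters as the number of switches. The theorems concern the time-one map only. The intermediate states do not follow the reference trajectory, and they are badly conditioned. We do not determine the best exponent $c$, and the constant in Theorem \ref{thm:wide} depends on the wide network in a way that we do not estimate.

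The idea of the proof is as follows. A narrow NODE can run a computation on the digits of the state, and so translate each cell of a fine grid by a computed amount. The resulting map $F$ is uncontrolled between the cells, so it is useless by itself in the uniform norm. But if $U$ is supported inside the cells, then $FUF^{-1}$ is known exactly, everywhere. We construct such a $U$, with exponentially many components, by folding the plane repeatedly. The maps $FUF^{-1}$ then carry out a binary search for the image of a point along a coordinate line. They preserve the order on that line, so points for which a comparison is ambiguous stay trapped between points for which it is not.

Several ingredients are borrowed. Computing with the digits of a real number goes back to \cite{Moore,BMM}, and undoing a computation to \cite{Ben}. The folding is a horseshoe version of the sawtooth construction in \cite{Tel}. The shifted grids are those of Kolmogorov \cite{Kol}. The reduction to maps that change one coordinate is used for coupling flows in \cite{Tes}. The closest result in spirit is that of Vardi, Yehudai and Shamir \cite{VYS}, who simulate wide ReLU networks by narrow ones through digit encoding. They allow non-invertible layers, a width larger than $d$, and an exceptional set of inputs. None of these is available here.

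\section{Analysis}

Unless stated otherwise, we work under the following assumption.

\begin{assumption}
The dimension satisfies $d\ge2$, and $\sigma(t)=\max(t,0)$.
\end{assumption}

We write $|x|$ for the maximum norm, and Lipschitz constants refer to this norm. We put $Q_R=[-R,R]^d$, always with $R\ge1$. The letter $C$ and the constants in $O(\cdot)$ are absolute unless a dependence is indicated. A \emph{one-neuron control} is a piecewise constant choice of weights for which \eqref{eq:node} reads
\[
\dot x=a(t)\,\sigma(w(t)\cdot x+b(t)),\qquad a(t),w(t)\in\Rd,\quad b(t)\in\R .
\]
It is \emph{bounded by $B$} if $|w(t)|,|b(t)|\le1$ and $|a(t)|\le B$ on $[0,1]$.

Let $\mathbb F_p=2^{-p}\mathbb Z\cap[-2^p,2^p]$, and let $[t]$ be the largest element of $\mathbb F_p$ not exceeding $\max(t,-2^p)$. A \emph{$p$-bit network with $N\ge1$ neurons} computes
\[
z_k=[x_k]\quad(k\le d),\qquad
z_k=\Big[\sigma\Big(c_k+\sum_{j<k}c_{kj}z_j\Big)\Big]\quad(d<k\le d+N).
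\]
Its outputs are rounded affine functions of the $z_k$, and all its coefficients lie in $\mathbb F_p$. This model contains two familiar ones.

First, take a ReLU network with $N$ neurons, depth $D$ and real weights bounded by $B\ge1$. Each layer multiplies values and errors by $O(B(N+d))$. Hence rounding with
\begin{equation}\label{eq:round}
p=O\big(D\log(B(N+d))+\log(2R/\delta)\big)
\end{equation}
changes its output on $Q_R$ by at most $\delta$, for $0<\delta\le1$.

Second, a Boolean circuit of size $S$ acting on the digits of $[x]$, $x\in Q_R$, is a $p$-bit network with $O(S+dp)$ neurons if $2^p\ge4R$. The gates are $\sigma(z+z'-1)$ and $\sigma(1-z)$. The digits are extracted by means of $2^p\sigma(z-t+2^{-p})-2^p\sigma(z-t)$, which is the indicator of $z\ge t$ for $z,t\in2^{-p}\mathbb Z$.

We build flows from two kinds of homeomorphisms of $\Rd$. A \emph{kink map} is
\[
x\mapsto x+a\,\sigma(w\cdot x+b),\qquad 1+w\cdot a>0,
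\]
that is, a planar layer of \cite{RM} with ReLU activation. We normalize it so that $\|w\|_2\in\{0,1\}$. Its \emph{height} is the least $H\ge1$ for which $|a|$, $|b|$ and $(1+w\cdot a)^{-1}$ are at most $2^H$. A translation is one kink map. A linear shear, or a dilation of one coordinate, is a composition of two.

A \emph{row map of order $n$} changes a single coordinate according to
\[
t_0+\lambda(k+s)\mapsto t_0+\lambda(k+g_0(s)),\qquad |s|\le\tfrac12,\quad k=0,\dots,2^n-1,
\]
and is the identity elsewhere. Here $\lambda>0$. The \emph{profile} $g_0$ is an odd, increasing, piecewise linear bijection of $[-\frac12,\frac12]$, with at most eight breakpoints, equal to the identity near the endpoints. The height is the least $H\ge1$ such that $|t_0|\le2^H$ and such that $\lambda$, the slopes of $g_0$ and the lengths of its pieces lie in $[2^{-H},2^H]$.

A \emph{word} is a composition of kink maps and row maps. Its \emph{cost} counts $1$ for each kink map and $n+1$ for each row map of order $n$. Its height is the largest height of a factor. Inversion preserves the class of words and their cost, and so does translating or positively rescaling the coordinates. Heights serve only to bound the weights.

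We first show that the cost assigned to row maps is the right one.

\begin{lemma}\label{lem:row}
A row map of order $n$ and height $H$ coincides on $Q_R$ with a composition of $O(n+1)$ kink maps of height $O(n+H+\log R)$.
\end{lemma}

\begin{proof}
We work in the plane of the moved coordinate $u$ and one other coordinate $v$. We begin by constructing a bend. Let $w_1=(2,1)$ and $w_2=(1,2)$. By the inverse function theorem, for a large fixed $k$ the rotation by $\pi/(2k)$ equals $(I+a_2w_2^T)(I+a_1w_1^T)$ with $a_i=O(1/k)$. Put $K_i(z)=z+a_i\sigma(w_i\cdot z)$ and $B=(K_2K_1)^k$. Both $w_i\cdot z$ are positive on the rotations of the cone $|v|\le u/4$ through angles in $[0,\pi/2]$, except at the origin. Both are nonpositive on the cone $|v|\le-u/2$. Hence, for $k$ large,
\[
B(u,v)=(-v,u)\ \text{ if }|v|\le u/4,\qquad B(u,v)=(u,v)\ \text{ if }|v|\le-u/2,
\]
and $|B(z)|\le C_0|z|$ for all $z$, with an absolute constant $C_0\ge1$.

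We now use induction on $n$. A row map of order $0$ is a composition of one kink map per breakpoint. For $n\ge1$, rescale so that the row map is $G(u,v)=(g(u),v)$, with its copies of the profile on the unit intervals of $[-2^{n-1},2^{n-1}]$. We may assume $R\ge2^n$. The function $g$ is odd, and it is the identity on $[-2^{-H},2^{-H}]$.

Put $\rho=2^{-H}/(4C_0)$ and $\mu=\rho/(4R)$. Define a fold $E$ as the composition of three maps. The first is
\[
(u,v)\mapsto\big(u+2R\max(-1,\min(1,u/\rho)),\ \mu v\big).
\]
The second is $B$, recentred at $(2R,0)$. The third is the mirror image of the second in the $v$-axis. Thus $E$ consists of $O(1)$ kink maps. On $[-R,R]^2$ we have
\[
E(u,v)=\big(\pm(2R-\mu v),\,|u|\big)\qquad\text{if }\pm u\ge\rho .
\]
If $|u|\le\rho$, then after the first map the point is either fixed by both bends or lies within $2\rho$ of one of their centres. So the second coordinate of $E(u,v)$ has modulus less than $2^{-H}$.

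Let $G'(u,v)=(u,g(v))$ for $v\ge0$, and let $G'$ be the identity for $v\le0$. This is a row map of order $n-1$, and we have shown that $E\circ G=G'\circ E$ on $[-R,R]^2$. Since $E$ maps this square into $[-3R,3R]^2$, we can apply the induction hypothesis to $G'$ in $G=E^{-1}G'E$. Each step adds $O(1)$ kink maps and multiplies the radius by a constant.
\end{proof}

\begin{lemma}\label{lem:word}
A word of cost $k\ge1$ and height $H$ coincides on $Q_R$ with the time-one map of a one-neuron control that has $O(k)$ switches and is bounded by $(kdH\log_2(2R))^C$.
\end{lemma}

\begin{proof}
All intermediate images of $Q_R$ lie in a cube whose radius has logarithm $\log R+O(k(H+\log d))$. Applying Lemma \ref{lem:row} on that cube leaves $O(k)$ kink maps, of height $H'$ polynomial in $k,d,H,\log R$.

Consider one of them, with $\|w\|_2=1$, and write $a=\alpha w+a'$ with $a'\perp w$. Let $D$ contract the direction $w$ by $\lambda=1/(1+|b|)$ and the direction $a'$ by $\mu=\lambda/(1+|a'|)$. Conjugation by $D$ turns the kink map into
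\[
x\mapsto x+\big(\alpha w+\tfrac\mu\lambda a'\big)\sigma(w\cdot x+\lambda b).
\]
This is the flow of $\frac\mu\lambda a'\sigma(w\cdot x+\lambda b)$ for time $1$, followed by the flow of $\pm w\,\sigma(w\cdot x+\lambda b)$ for time $|\log(1+\alpha)|$. Each of $D^{\pm1}$ consists of at most four flows of the latter kind, one for each half-space involved. Translations are reduced to unit size in the same way.

So each kink map takes at most ten pieces, with weights at most $1$ and total time $O(H'+\log d)$. It remains to rescale time to $[0,1]$.
\end{proof}

Next we describe the computations that a word can perform. Let $Z_n=\{0,\dots,2^n-1\}^d$. A \emph{program} with input $z\in Z_n$ produces bits in blocks. Block $0$ consists of the $dn$ binary digits of $I_0=z_d+\sum_{i<d}2^{ni}z_i$. Block $k\ge1$ consists of the $\ell_k\ge1$ digits of an integer $I_k\in[0,2^{\ell_k})$, which is an affine function, with integer coefficients, of the bits in earlier blocks. The outputs are real affine functions of the bits. The \emph{length} $\ell$ is the total number of bits, and all coefficients must have modulus at most $2^\ell$.

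We say that a program computes a map $u$ within $\delta$ on a cube if, from the rounding of any point $x$ of the cube to a fixed dyadic grid, it produces the digits of a vector within $\delta$ of $u(x)$.

Lengths add under composition. A Boolean gate has length $O(1)$, because negation is affine and a conjunction is the leading digit of a sum of two bits. Hence adding, rounding or truncating $p$-digit numbers takes length $O(p)$. After scaling and shifting, the argument of a neuron in a $p$-bit network is a single block of $O(p+\log(N+d))$ digits. Therefore
\begin{equation}\label{eq:netprog}
\text{a $p$-bit network is a program of length }O\big((N+d)(p+\log(N+d))\big).
\end{equation}

From now on $\gamma=1/(8d)$.

\begin{lemma}\label{lem:cell}
Let $s:Z_n\to\R$ be the output of a program of length $\ell$. There is a word $F$, of cost $O(\ell)$ and height $O(\ell^2)$, such that
\[
F(z+\xi)=z+\xi+s(z)e_d
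\]
whenever $z\in Z_n$, $|\xi|\le\frac12-\gamma$ and $|\xi+s(z)e_d|\le\frac12-\gamma$.
\end{lemma}

\begin{proof}
Let $M=8(\ell+1)2^\ell$, and let $\zeta>0$ be small. We define a word $F_0$. First apply to every coordinate a row map of order $n$ with profile $g_0(t)=\zeta t$ for $|t|\le\frac12-\gamma$. This sends $z+\xi$ to $z+\zeta\xi$, at cost $O(dn)=O(\ell)$. Then add $\sum_{i<d}2^{ni}x_i+\sum_{k\ge1}M^{-k}c_k$ to $x_d$, where $c_k$ is the constant term of $I_k$. Let $\Pi$ be the linear part of this shear, and note that $\Pi e_d=e_d$.

We now follow the point with $\xi=0$. We read the bits $\omega_1,\dots,\omega_\ell$ block by block, with the leading digit first. Suppose that $\omega_r$ is the digit of weight $2^i$ in block $k$. Just before it is read, we maintain
\[
0\le x_1\le2^{n+r}-1,\qquad
x_d=M^{-k}\,(I_k\bmod2^{i+1})+\sum_{j>k}M^{-j}\hat I_j ,
\]
where $\hat I_j$ is the constant term of $I_j$ plus the contributions of $\omega_1,\dots,\omega_{r-1}$. This holds for $r=1$.

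Since $|\hat I_j|\le M/8$, the last sum has modulus at most $M^{-k}/4$. Hence $\omega_r=1$ exactly when $x_d>(2^i-\frac12)M^{-k}$, and $x_d$ is at distance at least $M^{-k}/4$ from this threshold. A shear by a ramp function of $x_d$, rising on an interval of length $M^{-k}/4$ centred at the threshold, therefore adds $2^{n+r}\omega_r$ to $x_1$. After that, $\omega_r=1$ exactly when $x_1>2^{n+r}-\frac12$, with margin $\frac12$. A shear by a ramp function of $x_1$, of width $\frac12$, then adds
\begin{equation}\label{eq:scatter}
\omega_r\Big(-2^iM^{-k}+\sum_{j>k}M^{-j}c_{jr}\Big)
\end{equation}
to $x_d$, where $c_{jr}$ is the coefficient of $\omega_r$ in $I_j$. This restores the invariant and takes four kink maps, however many later blocks use $\omega_r$. The definition of $F_0$ is complete.

Write $s=s_0+\sum_rs_r\omega_r$. Define $F_1$ in the same way as $F_0$, but add $\zeta s_r\omega_r$ to \eqref{eq:scatter} and translate by $\zeta s_0e_d$ at the end. Each ramp shear is a translation within distance $M^{-\ell}/8$ of the points followed above. So if $\zeta=2^{-C\ell^2}$ and $|\xi|\le\frac12-\gamma$, then
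\[
F_0(z+\xi)=F_0(z)+\zeta\Pi\xi,\qquad F_1(z+\xi)=F_0(z)+\zeta\Pi(\xi+s(z)e_d).
\]
Take $F=F_0^{-1}F_1$.
\end{proof}

We now write points as $(x,y)\in\R^{d-1}\times\R$. A homeomorphism is \emph{vertical} if it leaves $x$ unchanged and is increasing in $y$.

Fix $n\ge8$, and let $\Delta(t)$ be the distance from $t$ to $\{0,\dots,2^n-1\}$. Let $\kappa(t)$ equal $1$ if $\Delta(t)\le\frac12-4\gamma$ and $0$ if $\Delta(t)\ge\frac12-\gamma$, and let it be affine in $\Delta(t)$ in between. For $q=1,\dots,d$ put
\[
\beta_q(x)=\sigma\Big(\sum_{i<d}\kappa(2^nx_i-q/d)-(d-2)\Big),\qquad
\chi_q=\sigma\big(\beta_q-\sigma(\beta_1+\dots+\beta_q-1)\big).
\]
Then $\chi_q=\min(1,\beta_1+\dots+\beta_q)-\min(1,\beta_1+\dots+\beta_{q-1})$. If $x\in[\frac14,\frac34]^{d-1}$, then for each of the $d-1$ indices $i$ at most one $q$ has $\kappa(2^nx_i-q/d)<1$. So some $\beta_q(x)$ equals $1$, and
\begin{equation}\label{eq:pou}
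\chi_1+\dots+\chi_d=1\quad\text{on }[\tfrac14,\tfrac34]^{d-1}.
\end{equation}
Moreover, $\chi_q(x)>0$ implies $\Delta(2^nx_i-q/d)<\frac12-\gamma$ for every $i$.

\begin{lemma}\label{lem:lift}
For $0<\eta<1/100$ and each $q$ there is a vertical word $U_q$, of cost $O(d^2n)$ and height $O(n+\log(d/\eta))$, with the following properties.
\begin{enumerate}
\item[(i)] It fixes $(x,y)$ if $\chi_q(x)=0$ or if $\Delta(y)\ge\frac13+2\eta$.
\item[(ii)] If $k\in\{0,\dots,2^n-1\}$ and $-\frac13+\eta\le y-k\le\frac14-\frac12\chi_q(x)$, it changes $y$ by $\frac12\chi_q(x)$, up to an error of at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that a bounded function $\alpha(x)$ is \emph{available at cost $k$} if, for all $c\in\R$, $R\ge1$ and $0<\varrho<1$, some vertical word of cost at most $k$ changes $y$ by $c\alpha(x)$, up to an error $\varrho$, whenever $|y|\le R$. Constants are available at cost $1$, and costs add under linear combinations.

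Let $\theta(t)=(-1)^k\kappa(t)$ for $|t-k|\le\frac12$, $k\in\mathbb Z$. With $\mu=\gamma2^{-n}$, the map $G:x_i\mapsto x_i+\mu\theta(2^nx_i-q/d)$ is a row map of order $n-1$. If $S$ adds $cx_i/\mu$ to $y$, then $S^{-1}G^{-1}SG$ adds exactly $c\theta(2^nx_i-q/d)$ to $y$. So this function is available at cost $O(n)$.

If $\alpha$ is available at cost $k$, then $\sigma(\alpha)$ is available at cost $2k+1$. To see this, put $\Lambda=4(1+|c|)(R+1)/\varrho$. Let $S$ add $\Lambda\alpha$ to $y$, up to an error $\varrho/4$, for $|y|\le R+|c|\sup|\alpha|+2$. Let $K$ be the kink map $y\mapsto y+\frac c\Lambda\sigma(y-R-1)$. For $|y|\le R$, the word $S^{-1}KS$ changes $y$ by
\[
c\,\sigma\Big(\alpha(x)+\frac{y+\varrho_1-R-1}{\Lambda}\Big)+\varrho_1+\varrho_2,\qquad|\varrho_1|,|\varrho_2|\le\varrho/4,
\]
which is within $\varrho$ of $c\sigma(\alpha(x))$. If $\alpha(x)\le0$ and $|y|\le R$, then $K$ fixes $S(x,y)$, so this word fixes $(x,y)$ exactly.

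Since $\kappa=\sigma(\theta)+\sigma(-\theta)$, the formula for $\chi_q$ has four nested levels of $\sigma$ and $O(d^2)$ occurrences of $\theta$. We obtain a vertical word $S$, of cost $O(d^2n)$, which adds $\frac12\eta\chi_q$ to $y$ up to an error $\eta^2/2$ for $|y|\le2^n+1$. In that range it is exactly the identity where $\chi_q=0$. The nesting depth is bounded, so the parameters above give the stated height.

Let $g$ be the row map of order $n$ in $y$, centred at the integers, whose profile is $(1+1/\eta)t$ where this has modulus at most $\frac13$, is $t$ for $|t|\ge\frac13+\eta$, and is affine in between. Put
\[
U_q=S^{-1}gSg^{-1}.
\]
On a vertical line where $\chi_q=0$, the maps $S$ and $g$ commute. If $\Delta(y)\ge\frac13+2\eta$, then $g$ fixes both $(x,y)$ and $S(x,y)$. For $|y|\le2^n+1$ this is because $S$ moves $y$ by at most $\eta$, and for other $y$ it follows by monotonicity. This proves (i).

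In the situation of (ii), both $g^{-1}$ and $g$ act through the central piece of the profile. Hence $y$ changes by $(1+1/\eta)\frac12\eta\chi_q-\frac12\eta\chi_q=\frac12\chi_q$, up to an error $(2+1/\eta)\eta^2/2\le\eta$.
\end{proof}

With these lemmas we can approximate a vertical map at every point of a cube.

\begin{proposition}\label{prop:vertical}
Let $n\ge8$ and $h=2^{-n}$. Let $\psi(x,t)=t-v(x,t)$, where $\Lip v\le\frac12$ and $|v|\le\frac1{16}$ on $\Rd$, and let $G$ be the inverse of $(x,t)\mapsto(x,\psi(x,t))$. Suppose that a program of length $\ell$ has an output $\tilde\psi$ with $|\tilde\psi(z)-\psi(hz)|\le h$ on $Z_n$. Then some word of cost $O(dn(\ell+d^2n))$ and height $O(\ell^2)$ is within $64h$ of $G$ on $[\frac14,\frac34]^d$.
\end{proposition}

\begin{proof}
Put $\eta=h^2/(dn)$. For $0\le j\le n-6$ and $1\le q\le d$ we use the coordinates
\[
X_i=2^nx_i-q/d,\qquad Y=2^jy-\tfrac13 .
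\]
Let $U$ be the word $U_q$ of Lemma \ref{lem:lift}, acting on $(x,Y)$. In the coordinates $(X,Y)$ it is the identity outside the disjoint boxes
\[
B_z=z+[-\tfrac12+\gamma,\tfrac12-\gamma]^{d-1}\times[-\tfrac13-2\eta,\tfrac13+2\eta],\qquad z=(z',k)\in Z_n .
\]
Being vertical, it preserves each box. Let $F$ be given by Lemma \ref{lem:cell}, in the same coordinates, for
\[
s(z',k)=2^jh\,\tilde\psi\big(z',\,2^{n-j}((k\bmod2^j)+\tfrac12)\big).
\]
Since $|s|\le\frac1{32}$, the map $F$ translates $B_z$ by $s(z)e_d$, within the unit cell around $z$. Therefore $\Theta_{j,q}=FUF^{-1}$ is a translate of $U$ on each translated box, and it is the identity everywhere else. In particular, it is vertical.

Let $\Theta$ be the map $y\mapsto hy$ followed by all the $\Theta_{j,q}$, in order of increasing $j$. It is vertical and has the required cost and height.

Fix $x\in[\frac14,\frac34]^{d-1}$. Call $t\in(0,1)$ a \emph{test value} if it is an odd multiple of $16h$. For a test value $t$, follow the point $(x,y_0)$ with $y_0=\psi(x,t)$. We claim that before level $j$ its last coordinate is
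\begin{equation}\label{eq:search}
2^{-j}\lfloor2^jt\rfloor+hy_0+e,\qquad|e|\le jd\eta .
\end{equation}
This is true for $j=0$. Assume it for $j$, and put $k=\lfloor2^jt\rfloor$ and $t_*=2^{-j}(k+\frac12)$. As $t_*$ is a multiple of $32h$, we have $|t-t_*|\ge16h$. So $y_0-\psi(x,t_*)$ has the sign of $t-t_*$ and modulus at least $8h$.

The indices $q$ with $\chi_q(x)=0$ have no effect. For any other $q$, let $z'$ be the lattice point nearest to $X$. Then $|x-hz'|\le\frac32h$, so the value $\tilde\psi$ appearing in $s(z',k)$ is within $2h$ of $\psi(x,t_*)$. Hence $y_0-\tilde\psi$ has the sign of $t-t_*$ and modulus at least $6h$. At the start of level $j$, the height of the point relative to the centre of the translated box is
\[
Y-k-s(z',k)=-\tfr13+2^j\big(h(y_0-\tilde\psi)+e\big),\qquad |e|\le h^2,\quad 2^jh\,|y_0-\tilde\psi|\le\tfrac1{32}.
\]

If $t<t_*$, this is at most $-\frac13-5h^2$. The point then lies below the box, in the same unit cell, and every $\Theta_{j,q}$ fixes it.

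If $t>t_*$, it is at least $-\frac13+5h^2$. The increments $\frac12\chi_q(x)$ are nonnegative and sum to $\frac12$ by \eqref{eq:pou}. Also $d\eta<h^2$ and $-\frac13+\frac1{32}+\frac12<\frac15$. So Lemma \ref{lem:lift}(ii) applies to each $q$ in turn, and $Y$ increases by $\frac12$, up to an error $d\eta$. In both cases we obtain \eqref{eq:search} for $j+1$.

By \eqref{eq:search} with $j=n-5$, the last coordinate of $\Theta(x,\psi(x,t))$ is within $32h$ of $t$ for every test value $t$. Any $y\in[\frac14,\frac34]$ equals $\psi(x,t)$ for some $t$ between two consecutive test values. These are $32h$ apart and $\Theta$ is increasing in $y$, so $|\Theta(x,y)-(x,t)|\le64h$.
\end{proof}

\begin{proposition}\label{prop:near}
Let $\delta\le R$ be powers of two, and let $n=\log_2(8R/\delta)$. Let $u:\Rd\to\Rd$ satisfy $\Lip u\le\frac13$ and $|u|\le R$, and suppose that a program of length $\ell$ computes $u$ within $\delta$ on $Q_{10R}$. Then $\id+u$ is approximated within $Cd\delta$ on $Q_R$ by a word of cost
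\[
O\big(d^2n^2(\ell+dn+d^2)\big)
\]
and height polynomial in $d,n,\ell,\log R$.
\end{proposition}

\begin{proof}
Rescale $Q_{8R}$ to $[0,1]^d$. Then $Q_R$ becomes $[\frac7{16},\frac9{16}]^d$, we have $|u|\le\frac1{16}$, and $\delta$ becomes $h/2$, where $h=2^{-n}$. We may assume $128dh\le\frac18$, since otherwise the identity is a good enough approximation.

Let $P_i$ be the projection onto the first $i$ coordinates, and let $\Phi^i=\id+P_iu$. This is a homeomorphism with a $\frac32$-Lipschitz inverse. Put $G_i=\Phi^i\circ(\Phi^{i-1})^{-1}$, so that $\id+u=G_d\circ\dots\circ G_1$. We have
\[
G_i^{-1}(z)=z-v_i(z)e_i,\qquad v_i=u_i\circ(\Phi^i)^{-1},\qquad\Lip v_i\le\tfrac12 .
\]
Let $\tilde u$ be the output of the program. For $z\in[0,1]^d$, iterate $\xi\leftarrow z-P_i\tilde u(\xi)$ starting from $\xi=z$. The iterates stay in the rescaled $Q_{10R}$. After $n$ steps $\xi$ is within $3^{-n}/16+\frac34h$ of $(\Phi^i)^{-1}(z)$, so $|\tilde u_i(\xi)-v_i(z)|\le h$. On the grid $hZ_n$ this computation is a program of length $O(n(\ell+dn))$.

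Proposition \ref{prop:vertical}, with the $i$th coordinate as the vertical one, now gives a word $\Theta_i$ within $64h$ of $G_i$ on $[\frac14,\frac34]^d$. Let $x^0\in[\frac7{16},\frac9{16}]^d$ and $x^i=\Theta_i(x^{i-1})$. As long as $x^{i-1}\in[\frac14,\frac34]^d$,
\[
\big|(\Phi^i)^{-1}(x^i)-(\Phi^{i-1})^{-1}(x^{i-1})\big|\le\tfrac32\,|x^i-G_i(x^{i-1})|\le96h .
\]
Summing and using $\Lip\Phi^i\le\frac43$ gives $|x^i-\Phi^i(x^0)|\le128ih\le\frac18$. This keeps $x^i$ in $[\frac14,\frac34]^d$, and the case $i=d$ is the assertion.
\end{proof}

We can now state the main results. The first concerns the flows \eqref{eq:dyn}.

\begin{theorem}\label{thm:flow}
Let $V$ be continuous and $L$-Lipschitz in $x$, with $L,T>0$. Put $J=\lceil4LT\rceil$, and let $\Phi_j$ be the transition map of \eqref{eq:dyn} from time $(j-1)T/J$ to time $jT/J$. Let $R$ be an integer, and let $\Omega$ be a nonempty set of initial points whose trajectories stay in $Q_R$. Suppose that each $\Phi_j$ is approximated within $\delta\le1$ on $Q_R$ by a $p$-bit network with at most $N$ neurons, where $2^p\ge(N+d)R/\delta$. Then there is a one-neuron control, bounded by $(JdNp)^C$ and with at most
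\[
CJd^2(N+d^2)p^3
\]
switches, such that
\[
\sup_{\Omega}|\Psi-\Phi_J\circ\dots\circ\Phi_1|\le Cd\,e^{LT}\delta .
\]
\end{theorem}

\begin{proof}
We may assume that the right-hand side is at most $2R$, since otherwise the zero control works. Let $\tau=T/J$, let $\pi$ be the coordinatewise projection onto $Q_R$, and put $u_j=(\Phi_j-\id)\circ\pi$. By Gr\"onwall's lemma,
\[
\Lip u_j\le e^{L\tau}-1\le e^{1/4}-1<\tfrac13 .
\]
Some point of $Q_R$ is mapped into $Q_R$ by $\Phi_j$, so $|u_j|\le3R$.

Let $R'\in[3R,6R]$ be a power of two. By \eqref{eq:netprog}, a program of length $O((N+d)p)$ computes $u_j$ within $2\delta$ on $Q_{10R'}$. Proposition \ref{prop:near}, with $n=O(p)$, gives a word of cost $O(d^2(N+d^2)p^3)$ that is within $O(d\delta)$ of $\id+u_j$ on $Q_{R'}$.

Compose these words. The error $\varrho_j$ after $j$ of them satisfies $\varrho_j\le e^{L\tau}\varrho_{j-1}+O(d\delta)$ as long as $\varrho_{j-1}\le2R$. Either $J=1$ or $L\tau>\frac18$, so $\sum_{j<J}e^{jL\tau}\le8e^{LT}$. This gives the error bound, and Lemma \ref{lem:word} gives the control.
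\end{proof}

For a differentiable target, a network for the target alone is enough.

\begin{theorem}\label{thm:diffeo}
Let $f$ be an orientation-preserving $C^1$ diffeomorphism of $\Rd$, and let $R$ be an integer. There is a constant $C_f$, depending only on $f$ and $R$, with the following property. If a $p$-bit network with $N$ neurons approximates $f$ within $\delta\le\frac12$ on $Q_R$, and $2^p\ge N/\delta$, then there is a one-neuron control, bounded by $C_f(Np)^C$ and with at most
\[
C_f(N+p^2)p^3
\]
switches, such that $\sup_{Q_R}|\Psi-f|\le C_f\delta$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $f$ and $R$, and we may assume that $\delta$ is small. Approximate $f$ in $C^1$, on a closed ball containing $Q_R$ in its interior, by a smooth embedding $\tilde f$. Two orientation-preserving smooth embeddings of a closed ball in $\Rd$ differ by a compactly supported isotopy \cite[Chapter 8, Theorem 3.1]{Hir}. So there is such an isotopy $g_t$ with $g_0=\id$ and $g_1\circ\tilde f=\id$ on the ball. If $\tilde f$ is close enough to $f$, then $\Lip(g_1\circ f-\id)<\frac14$ on $Q_R$.

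Take an integer $R'$ such that the interior of $Q_{R'}$ contains $f(Q_R)$ and the support of the isotopy. Let $\pi'$ be the coordinatewise projection onto $Q_{R'}$. Cutting the isotopy into short pieces writes $g_1$ as a composition of $J$ maps $\id+v_j$ with $\Lip v_j<\frac14$. Replace each by $P_j=\id+\tilde v_j\circ\pi'$, where $\tilde v_j$ is a polynomial map with rational coefficients that is $C^1$-close to $v_j$ on $Q_{R'}$. We can arrange that $\Lip(P_j-\id)\le\frac14$ and that
\[
u=P_J\circ\dots\circ P_1\circ f-\id
\]
is $\frac13$-Lipschitz on $Q_R$. These choices do not depend on the network.

With $\pi$ the projection onto $Q_R$, we have
\[
f=P_1^{-1}\circ\dots\circ P_J^{-1}\circ(\id+u\circ\pi)\qquad\text{on }Q_R .
\]
Every factor is the identity plus a bounded $\frac13$-Lipschitz map. On any fixed cube, $P_j$ is computed within $2^{-p}$ by $O(p^2)$ Boolean gates. So $u\circ\pi$ is computed within $O(\delta)$ by a program of length $O(Np+p^2)$. Also, $O(p)$ steps of fixed-point iteration compute $P_j^{-1}$ within $O(\delta)$, with length $O(p^3)$. Apply Proposition \ref{prop:near} to each factor on a sufficiently large fixed cube, compose the words, and use Lemma \ref{lem:word}.
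\end{proof}

The next proposition shows that the dependence on $N$ is the natural one.

\begin{proposition}\label{prop:converse}
The time-one map of a one-neuron control with $k$ switches is computed exactly by a ReLU network with $k+1$ neurons and real weights. If the control is bounded by $B\ge1$, these weights are at most $e^{O(dB)}$.
\end{proposition}

\begin{proof}
A piece of duration $\tau$ has the flow $x\mapsto x+\tilde a\,\sigma(w\cdot x+b)$, where $\tilde a=a\int_0^\tau e^{s\,w\cdot a}\,ds$. So each piece contributes one neuron, and the state is an affine function of the input and of the earlier neurons.
\end{proof}

Together with \eqref{eq:round} and Theorem \ref{thm:diffeo}, this gives a characterization. An orientation-preserving $C^1$ diffeomorphism can be approximated within $\eps$ on $Q_R$ by one-neuron controls whose switches and weights are polylogarithmic in $1/\eps$ if and only if it can be approximated by fixed-point networks whose size and word length are polylogarithmic in $1/\eps$, with $2^p\geq N/\eps$.

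We turn to the wide NODE \eqref{eq:wide}. We use the following bound on the number of mode changes, which goes back to Sussmann \cite{Sus} and was proved for Lipschitz piecewise affine systems by Shen \cite{Shen}. \emph{Let $V:\Rd\to\Rd$ be continuous and piecewise affine, with finitely many polyhedral pieces. For all $R$ and $\tau$ there is an integer $\nu$ such that, for every solution of $\dot x=V(x)$ starting in $Q_R$, the interval $[0,\tau]$ is a union of at most $\nu$ intervals on each of which the solution obeys a single affine piece of $V$.}

\begin{theorem}\label{thm:wide}
There is an absolute constant $c$ with the following property. Fix a wide ReLU NODE \eqref{eq:wide} in dimension $d\ge2$, a time $T>0$ and a cube $Q_r$. There is a constant $C'$, depending on these data, such that for every $0<\eps\le\frac13$ the time-$T$ map of \eqref{eq:wide} is approximated within $\eps$ on $Q_r$ by a one-neuron control that has at most $C'\log^c(1/\eps)$ switches and is bounded by $C'\log^c(1/\eps)$.
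\end{theorem}

\begin{proof}
Constants in this proof may depend on the data. Let $V$ be the vector field, and choose $R$ and $\tau=T/J$ as in Theorem \ref{thm:flow}, with $\Omega=Q_r$. We show that the time-$\tau$ map can be computed within $O(\eta)$ on $Q_R$, where $\eta=2^{-n}$, by a Boolean circuit of size $n^{O(1)}$, with an absolute exponent. The theorem then follows from Theorem \ref{thm:flow}, with $n$ and $p$ of order $\log(1/\eps)$.

Let $V_\iota$ be the affine maps given by the activation patterns. Rounding the weights to multiples of $\eta$ gives maps $\tilde V$ and $\tilde V_\iota$, within $O(\eta)$ of $V$ and $V_\iota$ on bounded sets. Let $x(t)$ be a solution starting in $Q_R$, and let $0=T_0\le\dots\le T_\nu=\tau$ be the endpoints of the intervals in the result just quoted.

Let $M$ be a large integer. Put $t_0=0$, and let $y_0$ be the rounding of $x(0)$ to the grid $\eta\mathbb Z^d$. Given $(t_k,y_k)$, let $\Gamma_\iota$ be the Taylor polynomial of degree $n$ of the solution of $\dot y=\tilde V_\iota(y)$, $y(0)=y_k$. On $[0,\tau]$ the remainder and its derivative are $O(\eta)$. Choose $\iota$ and a multiple $s\in[0,\tau-t_k]$ of $\eta$, with $s$ as large as possible, subject to
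\begin{equation}\label{eq:defect}
|\dot\Gamma_\iota-\tilde V(\Gamma_\iota)|\le M^{2k+1}\eta\qquad\text{on }(0,s).
\end{equation}
Set $t_{k+1}=t_k+s$, and let $y_{k+1}$ be the rounding of $\Gamma_\iota(s)$.

We claim that, if $M$ is large and $M^{2\nu}\eta\le1$, then
\[
|y_k-x(t_k)|\le M^{2k}\eta\quad\text{and}\quad t_k\ge T_k-\eta\qquad(0\le k\le\nu).
\]
Both hold for $k=0$. Suppose that they hold for $k$. By \eqref{eq:defect} and Gr\"onwall's lemma, $|y_{k+1}-x(t_{k+1})|=O(M^{2k+1}\eta)$, which gives the first inequality for $k+1$.

For the second we may assume $\max(t_k,T_k)<T_{k+1}$. Let $V_\iota$ be the piece obeyed on $[T_k,T_{k+1}]$. The function $V(x(t))-V_\iota(x(t))$ is Lipschitz and vanishes on that interval, so it is $O(\eta)$ on $[t_k,T_{k+1}]$. By Gr\"onwall's lemma again, $|\Gamma_\iota(t-t_k)-x(t)|=O(M^{2k}\eta)$ there. The left-hand side of \eqref{eq:defect} is then $O(M^{2k}\eta)$ on $(0,T_{k+1}-t_k)$. Hence $t_{k+1}\ge T_{k+1}-\eta$, and the claim is proved. In particular $|y_\nu-x(\tau)|=O(\eta)$.

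For each of the finitely many $\iota$, the largest $s$ is found by $O(n)$ bisection steps. Each test of \eqref{eq:defect} is a question about the signs of a fixed number of rational polynomials in one variable, of degree at most $n$ and with coefficients of polynomial length. Such questions are decided in polynomial time by real root isolation \cite[Chapter 10]{BPR}. The whole procedure therefore runs in polynomial time from the rounded data, and it yields the required circuit.
\end{proof}

A single example shows that this rate is out of reach of splitting, that a power of the logarithm is needed, and that the assumption $d\ge2$ cannot be dropped.

\begin{proposition}\label{prop:lower}
Let $d\ge1$, and consider the system \eqref{eq:wide} with the two blocks $e_1$ and $\sigma(x_1)e_1$. Suppose that a control with $k$ constant pieces approximates its time-one map within $\eps$ on $Q_1$.
\begin{enumerate}
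\item[(i)] If it is a one-neuron control, then $k\ge\frac12\log_2\frac1{16\eps}$.
\item[(ii)] If each piece is a real multiple of one of the two blocks, or if $d=1$, then $k+1\ge\frac14\eps^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
On the segment $\{se_1:-1\le s\le0\}$, the first coordinate of the target is $e^{1+s}-1$, whose second derivative is at least $1$. A function with $P$ affine pieces is affine on an interval of length $1/P$, so its error is at least $1/(16P^2)$. A kink map at most doubles the number of affine pieces along the segment, so $P\le2^k$ in case (i). In case (ii) each piece acts on $x_1$ by an increasing map with at most one breakpoint, so $P\le k+1$.
\end{proof}

Finally, the switch counts carry over to the other activation named in \cite{E}, at the price of the bounds on the weights.

\begin{proposition}
Let \eqref{eq:node} use the sigmoid $\varsigma(t)=1/(1+e^{-t})$, with the targets and networks unchanged. Then the bounds on the error and on the number of switches in Theorems \ref{thm:flow}, \ref{thm:diffeo} and \ref{thm:wide} still hold, with one neuron, other constants and unrestricted weights.
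\end{proposition}

\begin{proof}
It suffices to show that each kink map is a locally uniform limit of compositions of $O(1)$ one-neuron sigmoid flows. By perturbation we may assume $w\cdot a\ne0$. Using only motions along $a$ and the coordinate $s=w\cdot x+b$ reduces the problem to the line. There we need the map equal to $s$ for $s\le0$ and to $\alpha s$ for $s\ge0$, where $\alpha>0$.

The flows in question include translations and are closed under inversion and affine conjugation. Let $\phi_t$ be the flow of $\dot s=\varsigma(s)$. As $\eta\to0$, the map $(\phi_t(\eta s)-\phi_t(0))/\eta$ tends to $2\varsigma(\phi_t(0))\,s$. With inverses, this gives all dilations. The function $s-e^{-s}$ increases at unit speed along the flow, so
\[
t^{-1}\phi_t(s-\log t)\to1-e^{-s}\qquad(t\to\infty,\ s>0).
\]
Composing with affine maps, conjugating by a reflection and inverting, we obtain $\exp$ and $\log$ on compact subsets of their domains. Hence we obtain
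\[
s\mapsto K^{-1}\log\big((1+e^{Ks})^\alpha-1\big)
\]
with a number of flows independent of $K$. As $K\to\infty$ this converges locally uniformly to the required map.
\end{proof}

\end{document}
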